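\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathfrak{t}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Minimax Inference for Infinitely Imbalanced Logistic Regression\\ with More Features than Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gz} showed that, for a normal majority class, the slope of a highly imbalanced logistic regression has a variance that is exponential in the squared z-score of the minority average. With $d$ features and $n$ minority points, that squared z-score is of order $d/n$. We determine how much of this cost is unavoidable when the goal is inference on one population coefficient. We assume neither sparsity nor a correct logistic model, and the majority distribution is unknown and nonparametric. The number of majority points needed per minority point first grows exponentially in $d/n$, then passes through the intermediate powers of $d$, and finally saturates at order $d$. In particular, if $n\le d^{1-\delta}$ and there are $N$ majority points, the minimax squared error is of order $\min\{1,\,1/n+d/N\}$. Once the majority class is large enough, confidence intervals with the classical variance are valid as $n\to\infty$ in every dimension, even when the logistic fit does not exist.
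\end{abstract}

\section{Introduction}

When logistic regression is used to detect fraud or to study a rare disease, negative examples are cheap and positive examples are scarce. \citet{owen} described the fit in this situation. Let $F_0$ be the law of the features in the majority class, and put $\psi(\beta)=\log\int e^{\beta\cdot z}dF_0(z)$. If the $n$ minority points have average $\bar x$ and the number $N$ of majority points tends to infinity, the slope converges to the solution of $\nabla\psi(\beta)=\bar x$. \citet{gl} extended this to other losses. \citet{gz} proved that the fluctuations around the limit are normal. For a standard normal majority on the line their variance is
\begin{equation}\label{eq:gz}
e^{z^2}(1+z^2)/N,\qquad z=\bar x .
\end{equation}

These results hold the minority points and the dimension $d$ fixed. To learn about the population, one needs a confidence interval for a coefficient
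\begin{equation}\label{eq:target}
\theta=u\cdot\beta_*,\qquad \nabla\psi(\beta_*)=\mu,
\end{equation}
where $u$ is a given unit vector and $\mu$ is the population mean of the minority class. If the logistic model is correct, $\beta_*$ is its true slope. Otherwise it is the slope that infinitely imbalanced logistic regression estimates.

There appear to be two obstacles when $d$ is large. Common practice asks for about ten minority points per feature \citep{peduzzi}. Also, sampling noise alone gives $\bar x$ a squared z-score of order $d/n$, so \eqref{eq:gz} suggests that $N$ must be exponential in $d/n$. We show that a large majority class removes the first obstacle, and that the second is real only up to a point. The governing quantity is the exponential series with its powers capped at $d$,
\begin{equation}\label{eq:Xi}
\Xi_a=\sum_{k\ge0}\frac{a^k}{k!}\,\min\Big\{d,\Big(\frac dn\Big)^k\Big\}\ \le\ \min\{e^{ad/n},\,e^ad\}.
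\end{equation}
Our main result is that, whenever $N\ge n^{1+\delta}$, the minimax squared error for $\theta$ is of order
\begin{equation}\label{eq:rate}
\min\Big\{1,\ \frac1n+\frac{\Xi_a}{N}\Big\},
\end{equation}
with a small constant $a$ in the lower bound and a large one in the upper bound. For general $N\ge n$, the rate $1/n$ requires $N\gtrsim n\Xi_c$ and is attained when $N\gtrsim n\Xi_C\log^3n$. The required imbalance is therefore as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Features per minority point & Ratio $N/n$ needed for $\sqrt n$-inference\\
\midrule
$d/n=O(1)$ & $O(\log^3 n)$\\
$\log\log n\ll d/n\ll \log n/\log\log n$ & $\exp\Theta(d/n)$\\
$d/n=(\log d)^s$, $s>1$ & $d^{\,1-1/s+o(1)}$\\
$d/n\ge d^{\delta}$ & $\Theta(d)$\\
\bottomrule
\end{tabular}
\end{center}

In the second row, no estimator escapes the exponential in \eqref{eq:gz}. In the last row the cost is only linear in $d$. Above the threshold we construct confidence intervals that are asymptotically as short as the classical ones for fixed $d$ and known $F_0$, with no restriction on $d/n$.

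Earlier inference for logistic coefficients needs low dimension or additional structure. \citet{wang} treats rare events for fixed $d$, and \citet{portnoy} treats exponential families with $d^2/n\to0$. The debiased lasso \citep{vdg} requires sparsity. \citet{sur} assume Gaussian features and $d$ proportional to the sample size. The closest work is that of \citet{clm}, which is related to \citet{kv}. They obtain root-$n$ estimates of single coefficients from U-statistics, without sparsity, in a correctly specified model with proportional dimension. Their features are Gaussian, or a linear image of independent variables, and the covariance is known unless the dimension is below the sample size.

Our target is also a smooth functional of a mean. The general methods of \citet{kz}, \citet{zlz} and \citet{ck} start from a preliminary estimate of the mean, and no consistent one exists when $d>n$. In our problem the functional is itself unknown, and the cost of learning it produces $\Xi_a$.

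Section 2 gives the assumptions. Section 3 states and proves the main results. Section 4 contains two examples, and Section 5 discusses what remains open. Auxiliary lemmas are proved in the Appendix.

\section{Notation and Assumptions}

\begin{itemize}
\item We observe independent samples $Z_1,\dots,Z_N\sim F_0$ and $X_1,\dots,X_n\sim F_1$ in $\R^d$. The minority law $F_1$ has mean $\mu$ and covariance $\Sigma_1$, and $\bar X$ is the minority average.
\item For a law $F$ we write $M_F(\beta)=\int e^{\beta\cdot z}dF$ and $\psi_F=\log M_F$. We put $\psi=\psi_{F_0}$ and $H=\nabla^2\psi(\beta_*)$.
\item Dot products and tensor contractions are bilinear, also for complex vectors. For a vector or tensor, $|T|$ is the Euclidean (Hilbert--Schmidt) norm. We write $\|T\|$ for the supremum of $|T[v_1,\dots,v_k]|$ over complex unit vectors.
\item If $T$ is viewed as a linear map from $(\Cx^d)^{\otimes k}$ to $\Cx^d$, its operator norm is $\|T\|_\op$. Thus $|u\cdot T|\le\|T\|_\op$ and $|T|\le\sqrt d\,\|T\|_\op$.
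\item A constant $A\ge100$ is fixed. Positive constants $c,C$ depend only on $A$ and may change from line to line. Constants $c_\delta,C_\delta$ may also depend on $\delta\in(0,1]$.
\end{itemize}

We use the overlap condition of \citet{owen}, with fixed constants.

\begin{definition}
$F_0$ surrounds $y$ if $F_0\{z:(z-y)\cdot\omega>1/A\}\ge1/A$ for every unit vector $\omega\in\R^d$.
\end{definition}

Let $\mathcal F$ be the set of laws $F$ that satisfy (A1) and (A2) below. Let $\mathcal P$ be the set of pairs $(F_0,F_1)$ with $F_0\in\mathcal F$ that satisfy (A3) and (A4).
\begin{itemize}
\item[(A1)] $\psi_F(\beta)\le A(1+|\beta|^2)$ for all $\beta\in\R^d$.
\item[(A2)] If $Y\sim F*\Nor(0,I)$, then $\Var f(Y)\le A\,\E|\nabla f(Y)|^2$ for all smooth $f$.
\item[(A3)] $F_0$ surrounds $0$ and $\mu$.
\item[(A4)] $\Sigma_1\preceq AI$.
\end{itemize}
Surrounding $0$ says that the features have been roughly centered. Apart from (A3), no relation between $F_0$ and $F_1$ is assumed.

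The Poincar\'e inequality (A2) holds with a constant independent of $d$ for every log-concave law satisfying (A1). This follows from the recently proved Kannan--Lov\'asz--Simonovits conjecture \citep[see][]{bkl}. It also holds for any law supported in a ball of bounded radius \citep{bgmz}, and it is preserved by products and by bounded changes of density. So the class contains independent binary or categorical features, and Gaussian mixtures with bounded centers and a common bounded covariance.

Lemma \ref{lem:basic} shows that $\beta_*$ exists, is unique, and satisfies $|\beta_*|\le B-1$, where $B=1+A\log A$. We study the minimax risk
\[
\Risk=\Risk(n,N,d)=\inf_{\hat\theta}\ \sup_{(F_0,F_1)\in\mathcal P}\E(\hat\theta-\theta)^2 .
\]
By rotation invariance it does not depend on $u$.

\section{Main Results}

\begin{theorem}\label{thm:rate}
For all $n,d\ge1$ and $N\ge n$ the following hold.
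\begin{itemize}
\item[(a)] $\Risk\ge c\,\big(1/n+\Xi_c/\max\{N,d\}\big)$.
\item[(b)] If $N\ge Cn\,\Xi_C\log^3n$, then $\Risk\le C/n$.
\item[(c)] If $N\ge n^{1+\delta}$, then
\[
c_\delta\min\Big\{1,\frac1n+\frac{\Xi_c}N\Big\}\le\Risk\le C_\delta\min\Big\{1,\frac1n+\frac{\Xi_{C_\delta}}N\Big\}.
\]
\end{itemize}
One estimator $\hat\theta$, which does not depend on $\delta$, attains both upper bounds.
\end{theorem}

\begin{theorem}\label{thm:clt}
Let $n\to\infty$, with $d$, $N$, $u$ and $(F_0,F_1)\in\mathcal P$ depending arbitrarily on $n$. Assume that $\Sigma_1\succeq I/A$ and that $\E|\omega\cdot(X_1-\mu)|^3\le A$ for all unit vectors $\omega$. Suppose that either
\[
\frac{N}{n\,\Xi_C\log^3n}\to\infty,\qquad\text{or}\qquad N\ge n^{1+\delta}\ \text{ and }\ \frac{N}{n\,\Xi_{C_\delta}}\to\infty .
\]
Then
\[
\sqrt n\,(\hat\theta-\theta)/\sigma\overset{\mathcal D}{\to}\Nor(0,1),\qquad \sigma^2=u^TH^{-1}\Sigma_1H^{-1}u,
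\]
and the jackknife estimate $\hat\sigma$ in \eqref{eq:jack} satisfies $\hat\sigma/\sigma\to1$ in probability. Hence $\hat\theta\pm z_{\alpha/2}\hat\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$.
\end{theorem}

The variance $\sigma^2$ is the one that the delta method gives when $d$ is fixed and $F_0$ is known. Under the logistic model $\Sigma_1=H$, and $\sigma^2=u^TH^{-1}u$ is the Cram\'er--Rao bound for known $F_0$.

\begin{corollary}\label{cor}
Let $N\ge n$.
\begin{itemize}
\item[(i)] If $n\le d^{1-\delta}$, then $\Risk$ is of order $\min\{1,1/n+d/N\}$. The sample size condition of Theorem \ref{thm:clt} holds when $N/(nd)\to\infty$.
\item[(ii)] If $n\to\infty$ and $n\Risk$ stays bounded, then $n\Xi_c/N$ stays bounded.
\end{itemize}
\end{corollary}

\pf (i) The term $k=\lceil1/\delta\rceil$ of \eqref{eq:Xi} shows that $\Xi_a$ is of order $d$. The lower bound is then part (a) of Theorem \ref{thm:rate}. The upper bound is trivial for $N<d$, and otherwise $N\ge n^{1+\delta}$ and part (c) applies. The last claim follows from the second condition of Theorem \ref{thm:clt}.

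(ii) For $N\ge d$ this is part (a). For $N<d$, part (a) gives $\Xi_c=O(d/n)$. The term $k=2$ then shows that $\min\{n,d/n\}$ is bounded. So $d/n$ is bounded, and hence so is $\Xi_c$. \done

The two middle rows of the table follow from Stirling's formula. In the second row the largest term of $\Xi_a$ has $k\approx ad/n$ and is not capped. In the third row it has $k\approx\log d/(s\log\log d)$, so that $k!=d^{1/s+o(1)}$.

The upper bounds have three steps. First we fit a law $\tilde F\in\mathcal F$ to half of the majority sample. Next we show that each coordinate of the map $(\nabla\psi_{\tilde F})^{-1}$ has derivatives whose Hilbert--Schmidt norms do not grow with $d$. This lets us estimate its value at $\mu$ without estimating $\mu$. Finally we expand the effect of $F_0-\tilde F$ in a series, and estimate those terms whose variance bound is smaller than their squared size bound. We write
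\begin{equation}\label{eq:eps}
d_+=d+\log n,\qquad \varepsilon^2=d_+/N,\qquad \lambda=2+d/n,\qquad\text{so that }\ \varepsilon^2\le\lambda n/N .
\end{equation}

\subsection{Derivatives of Owen's map}

The first lemma is proved in the Appendix.

\begin{lemma}\label{lem:pilot}
There are constants $n_0,\varepsilon_0$ and a law $\tilde F\in\mathcal F$, computed from the first $\lfloor N/2\rfloor$ majority points, with the following property. If $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, then with probability at least $1-n^{-2}$:
\begin{itemize}
\item[(a)] $\|\int z^{\otimes k}\,d(F_0-\tilde F)\|\le\varepsilon C^k\sqrt{k!}$ for all $k\ge1$.
\item[(b)] The function $\tilde\psi=\psi_{\tilde F}$ satisfies $|\tilde\psi|\le C$ and $\nabla^2\tilde\psi\succeq cI$ on $\{|\beta|\le B\}$. The inverse $b=(\nabla\tilde\psi)^{-1}$ is defined on the segment $[0,\mu]$, and $|b|\le B$ there.
\item[(c)] $|b(\mu)-\beta_*|+\|Db(\mu)-H^{-1}\|\le C\varepsilon$.
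\end{itemize}
\end{lemma}

Until the proofs of the theorems we assume $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, enlarging $n_0$ and shrinking $\varepsilon_0$ as needed. We also condition on a value of $\tilde F$ for which (a)--(c) hold.

The next lemma uses the derivative recursion for Appell polynomials. This recursion, and cumulant bounds of the same type for log-concave laws, appear in recent work on the Kannan--Lov\'asz--Simonovits conjecture \citep{bkl,bk}. We need a version for tilted laws that assumes nothing about their Poincar\'e constants.

\begin{lemma}\label{lem:cum}
If $F\in\mathcal F$, $|\beta|\le B$ and $k\ge1$, then $\|D^k\nabla\psi_F(\beta)\|_\op\le C^kk!$.
\end{lemma}

\pf Let $Y\sim F*\Nor(0,I)$. Its log-Laplace transform is $\phi(\beta)=\psi_F(\beta)+|\beta|^2/2$, so it suffices to treat $\phi$. Put $W=e^{\beta\cdot Y-\phi(\beta)}$. Then $\E W=1$. By (A1) and $\phi(\beta)\ge-\phi(-\beta)$, we have $\E W^2\le C$ and $\E W^2(\omega\cdot Y)^2\le C$ for unit $\omega$. For a real symmetric tensor $T$ of order $k$, define the polynomial
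\[
a_T(x)=\Big\langle T,\ D_h^k\big|_{h=0}\,e^{h\cdot x-\phi(\beta+h)+\phi(\beta)}\Big\rangle .
\]
Differentiating the generating function gives, for $k\ge1$,
\[
\E Wa_T(Y)=0,\qquad \E\,WYa_T(Y)=D^k\nabla\phi(\beta)[T],\qquad \partial_ia_T=k\,a_{T_i},
\]
where $T_i=T[e_i,\cdot]$. The first identity says that $\E a_T=-\operatorname{Cov}(W,a_T)$. Together with (A2), this gives
\[
\E a_T^2\le(1+\Var W)\Var a_T\le Ck^2\sum_i\E a_{T_i}^2 .
\]
Since $\sum_i|T_i|^2=|T|^2$, induction yields $\E a_T^2\le C^k(k!)^2|T|^2$. Now apply Cauchy--Schwarz to $\E\,W(\omega\cdot Y)a_T(Y)$. \done

Let $g(y)=(-\tilde\psi(b(y)),\,b(y))\in\R^{d+1}$. This is the intercept and slope of the tilt of $\tilde F$ that has mean $y$.

\begin{lemma}\label{lem:inverse}
There is a constant $\rho>0$ such that $g$ extends holomorphically to $\Omega=\{y\in\Cx^d:\operatorname{dist}(y,[0,\mu])<\rho\}$. On $\Omega$ we have $|g|\le C$ and, for all $j\ge0$,
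\begin{equation}\label{eq:HS}
|D^j(u\cdot b)|\le C^{j+1}j!,\qquad |D^jg|\le\sqrt d\,C^{j+1}j! .
\end{equation}
Moreover $\nabla\tilde\psi(b(y))=y$ for all real $y\in\Omega$.
\end{lemma}

\pf Fix $y\in[0,\mu]$, and put $\beta=b(y)$ and $f_k=D^k\nabla\tilde\psi(\beta)/k!$. By Lemmas \ref{lem:pilot} and \ref{lem:cum}, there is a constant $K$ with $\|f_1^{-1}\|\le K$ and $\|f_k\|_\op\le K^k$. The formal inverse of $\sum_{k\ge1}f_k[h^{\otimes k}]$ has coefficients
\[
b_1=f_1^{-1},\qquad b_k=-f_1^{-1}\sum_{j\ge2}\ \sum_{k_1+\dots+k_j=k}f_j\circ(b_{k_1}\otimes\dots\otimes b_{k_j})\circ\mathrm{Sym},
\]
where $k_i\ge1$ and $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. Operator norms multiply under tensor products. So $\|b_k\|_\op$ is at most the coefficient of $t^k$ in the solution $s(t)$, $s(0)=0$, of the scalar equation
\[
s=Kt+K\sum_{j\ge2}(Ks)^j .
\]
This solution is analytic near $0$ by the implicit function theorem. Hence $\|b_k\|_\op\le C_1^k$ for a constant $C_1$.

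Put $\rho=1/(2C_1)$. The series $\beta+\sum_kb_k[h^{\otimes k}]$ converges for complex $|h|<\rho$. There its $j$th derivative, $j\ge1$, has operator norm at most
\[
j!\sum_{k\ge j}\binom kjC_1^k\rho^{k-j}=2(2C_1)^jj! .
\]
For small real $h$, $\nabla\tilde\psi$ maps the series to $y+h$. By analyticity the same is true for all real $|h|<\rho$. Since $\nabla\tilde\psi$ is injective, the series for different $y$ agree at common real points, and therefore wherever their balls overlap. This defines $b$ on $\Omega$, with $\|D^jb\|_\op\le C^{j+1}j!$.

The intercept has gradient $-Db(y)y$ at real points. This holomorphic field is closed on the convex set $\Omega$, so the intercept extends to $\Omega$ and is bounded there. Its $j$th derivative has Hilbert--Schmidt norm at most $|y||D^jb|+(j-1)|D^{j-1}b|$. This proves \eqref{eq:HS}. \done

\subsection{The estimator}

The Taylor series of $b$ at $0$ need not converge at $\mu$, so we reweight it. For a holomorphic tensor-valued function $T$ on $\Omega$, let
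\[
T^{[m]}(y)=\sum_{k=0}^m w_{k,m}\,D^kT(0)[y^{\otimes k}]/k! .
\]
Lemma \ref{lem:sum} provides real weights depending only on $A$, and a degree $m=\lceil C\log n\rceil$, such that
\begin{equation}\label{eq:approx}
|D^jT^{[m]}(\mu)-D^jT(\mu)|\le n^{-3}2^j\sup_\Omega|D^jT|\qquad(j\ge0).
\end{equation}
Computing $T^{[m]}$ does not require $\mu$.

For a real polynomial $p$ of degree at most $n$, let $U[p]$ be the unbiased estimator of $p(\mu)$ that replaces each $y^{\otimes k}$ by the average of $X_{i_1}\otimes\dots\otimes X_{i_k}$ over distinct indices. Its variance is governed by the Hilbert--Schmidt norms of the derivatives of $p$ (Lemma \ref{lem:U}). The role of these norms in functional estimation is classical \citep[see][]{nem}. The leading term of our estimator is $U[p_0]$, where $p_0=(u\cdot b)^{[m]}$.

\begin{lemma}\label{lem:lead}
In the Hoeffding decomposition $U[p_0]=p_0(\mu)+\nabla p_0(\mu)\cdot(\bar X-\mu)+\sum_{j\ge2}U_j$ we have
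\[
|p_0(\mu)-u\cdot b(\mu)|\le Cn^{-3},\quad |\nabla p_0(\mu)-H^{-1}u|\le C(\varepsilon+n^{-3}),\quad \sum_{j\ge2}j\,\E U_j^2\le Cn^{-2}.
\]
The same bounds hold if one minority point is left out.
\end{lemma}

\pf The first two bounds follow from \eqref{eq:HS}, \eqref{eq:approx} and Lemma \ref{lem:pilot}(c). Also $|D^jp_0(\mu)|\le C^{j+1}j!$. So Lemma \ref{lem:U} gives $\E U_j^2\le(Cj/n)^j$ for $2\le j\le m$, and $U_j=0$ for $j>m$. Since $Cm/n\le1/2$, the sum is at most $(C/n)^2\sum_jj^32^{2-j}$. \done

Together with Lemma \ref{lem:pilot}(c), this already gives squared error $O(1/n+\varepsilon^2)$. To obtain $\Xi_C$ in place of $d$, we expand $\theta-u\cdot b(\mu)$. Write $z'=(1,z)$ and define
\[
S_k=\int z'^{\otimes(k+1)}d(F_0-\tilde F),\qquad G_a=D^ag/a!,\qquad J(y)(z_0,z)=z_0y-z .
\]
Here $J(y)$ is a linear map from $\Cx^{d+1}$ to $\Cx^d$. Lemma \ref{lem:pilot}(a) and Cauchy's estimates for $g$ give
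\begin{equation}\label{eq:vertex}
\|S_k\|\le\varepsilon C^{k+1}\sqrt{k!},\qquad \|G_a(\mu)\|+\|DG_a(\mu)\|\le C^{a+1},\qquad \|J(\mu)\|\le C .
\end{equation}

A \emph{diagram} $\tr$ is a finite rooted tree with ordered children. Each vertex carries a tensor, with one input leg for each child and one output leg. The root is a $G$-vertex, and the rules are as follows.
\begin{itemize}
\item A $G$-vertex has $a\ge1$ children, all $J$-vertices. It carries $G_a(\mu)$.
\item A $J$-vertex has one child, an $S$-vertex. It carries $J(\mu)$.
\item The children of an $S$-vertex are $k\ge0$ \emph{leaves} followed by $s\ge0$ $G$-vertices. It carries $S_{k+s}/(k!\,s!)$.
\item A leaf has no children. It carries $G_0(\mu)=g(\mu)$.
\end{itemize}
Contracting along the edges, and contracting the output of the root with $(0,u)$, gives a number $R_\tr$.

Let $l$ be the number of $S$-vertices and let $\mathbf k=(k_1,\dots,k_l)$ list their numbers of leaves. Put $r=\sum k_i$ and $\mathbf k!=\prod k_i!$. There are $l$ $J$-vertices and at most $l$ $G$-vertices. The numbers $a$ sum to $l$, and the numbers $s$ sum to less than $l$. Since there are at most $4^j$ ordered trees on $j$ vertices, at most $C^l$ diagrams share a given $(l,\mathbf k)$.

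\begin{lemma}\label{lem:expand}
We have $|R_\tr|\le C^{l+r}\varepsilon^l/\sqrt{\mathbf k!}$, and $\theta=u\cdot b(\mu)+\sum_\tr R_\tr$ with absolute convergence.
\end{lemma}

\pf The bound follows from \eqref{eq:vertex} and $(k+s)!\le2^{k+s}k!\,s!$. Its sum over the diagrams with a given $l$ is at most $(C\varepsilon)^l$, so the series converges absolutely.

Put $S(\gamma)=\int z'e^{\gamma\cdot z'}d(F_0-\tilde F)=\sum_kS_k[\gamma^{\otimes k}]/k!$. This is $O(\varepsilon)$ on bounded subsets of $\Cx^{d+1}$. For complex $|\tau|\le2$, the map
\[
w\mapsto\tau J(\mu)S(g(\mu+w))
\]
is holomorphic and $O(\varepsilon)$ on $|w|<\rho$. By Cauchy's estimate it is a contraction of $\{|w|\le\rho/2\}$. Its fixed point $w(\tau)$ is holomorphic for $|\tau|<2$ and real for real $\tau$. At $\tau=1$, the vector $\beta=b(\mu+w(1))$ satisfies
\[
\nabla\tilde\psi(\beta)-\mu=-e^{-\tilde\psi(\beta)}\int(z-\mu)e^{\beta\cdot z}d(F_0-\tilde F).
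\]
This says that $\int(z-\mu)e^{\beta\cdot z}dF_0=0$, so $\beta=\beta_*$.

Let $\gamma(\tau)=g(\mu+w(\tau))-g(\mu)$. Then $\theta-u\cdot b(\mu)=(0,u)\cdot\gamma(1)$. Taylor expansion of $g$ and $S$ gives
\[
\gamma=\sum_{a\ge1}G_a(\mu)[w^{\otimes a}],\qquad w=\tau J(\mu)\sum_{k,s\ge0}\frac{S_{k+s}[g(\mu)^{\otimes k},\gamma^{\otimes s}]}{k!\,s!}.
\]
These equations determine the coefficient of $\tau^l$ in $\gamma$ from the lower coefficients. By induction, that coefficient is the sum of the outputs of all diagrams with $l$ $S$-vertices. \done

The diagrams with $l=1$ sum to the integral against $F_0-\tilde F$ of the influence function behind \eqref{eq:gz}, evaluated at the pilot. The number of leaves is the degree in the power series of its exponential weight.

To estimate $R_\tr$, split the unused majority points into $l$ blocks, each of size at least $N/(4l)$. At the $i$th $S$-vertex, replace $F_0$ by the empirical law of the $i$th block, which turns $S_k$ into a tensor $\hat S_k$. Replace each $G_a(\mu)$, $a\ge0$, by $G_a^{[m]}(y)$, and replace $J(\mu)$ by $J(y)$. The result is a polynomial $\hat R_\tr(y)$ computed from the majority sample.

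We \emph{keep} the diagram if $d\le n^{3/2}$ and $l^{3l}\lambda^{r+3l}\le d_+$. A kept diagram has $l+r\le C\log n$, so $\hat R_\tr$ has degree $O(\log^2n)$. Our estimator is
\begin{equation}\label{eq:est}
\hat\theta=U[p_0]+\sum_{\tr\text{ kept}}U[\hat R_\tr],\qquad\text{clipped to }[-B,B].
\end{equation}
We set $\hat\theta=0$ if $n<n_0$, if $\varepsilon>\varepsilon_0$, or if $(\nabla\tilde\psi)^{-1}$ is not defined near $0$.

\begin{lemma}\label{lem:diagram}
For every kept diagram,
\[
\E\big(U[\hat R_\tr]-R_\tr\big)^2\le\frac{C^{l+r}\varepsilon^{2(l-1)}}{N\,\mathbf k!}\ l^{3l}\lambda^{r+3l}.
\]
\end{lemma}

\pf By \eqref{eq:mom}, for complex unit vectors $v_i$,
\begin{equation}\label{eq:scalar}
\E\big|(\hat S_k-S_k)[v_0,\dots,v_k]\big|^2\le C^{k+1}k!\,l/N .
\end{equation}
Summing over a basis of vectors $v_0$ and using \eqref{eq:vertex}, we get
\begin{equation}\label{eq:vector}
\E\big|\hat S_k[v_1,\dots,v_k]\big|^2\le C^{k+1}k!\,l\varepsilon^2 .
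\end{equation}

Given the majority sample, $U[\hat R_\tr]$ has mean $\hat R_\tr(\mu)$. We compare this with $R_\tr$ by changing one vertex at a time. Removing a vertex leaves independent branches, each with one free leg, and Lemma \ref{lem:tree} bounds these branches by means of \eqref{eq:vertex} and \eqref{eq:vector}. At a changed $S$-vertex we use \eqref{eq:scalar}. At a changed $G$-vertex or leaf we use
\[
\|G_a^{[m]}(\mu)-G_a(\mu)\|\le C^{a+1}n^{-2},
\]
which follows from \eqref{eq:HS}, \eqref{eq:approx} and $d\le n^{3/2}$. There are at most $r+2l$ changes, and $n^{-4}\varepsilon^2\le1/N$. Hence
\begin{equation}\label{eq:mean}
\E(\hat R_\tr(\mu)-R_\tr)^2\le C^{l+r}l^l\varepsilon^{2(l-1)}/(N\,\mathbf k!).
\end{equation}

By Lemma \ref{lem:U}, the conditional variance of $U[\hat R_\tr]$ is at most $(C/n)\,\E_\zeta|\nabla\hat R_\tr(\mu+\zeta)|^2$, where $\zeta$ is an independent complex Gaussian vector. At most $r+2l$ vertices depend on $y$. So the gradient is a sum of at most $r+2l$ trees. In each of them one vertex is differentiated and thereby gains a free leg.

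For fixed $\zeta$, apply Lemma \ref{lem:tree} to each tree. The $S$-vertices contribute $C^{l+r}(l\varepsilon^2)^l/\mathbf k!$ to the second moment. To average the other factors over $\zeta$, use H\"older's inequality and Lemma \ref{lem:gauss} with $q=2(r+2l)$. Each undifferentiated leaf contributes $C\lambda$. Each of the remaining factors, of which there are at most $2l+1$, contributes $C^{a+1}q\lambda$. The expected conditional variance is thus at most
\[
\frac{C^{l+r}}{n}\,\frac{(l\varepsilon^2)^l}{\mathbf k!}\,q^{2l+1}\lambda^{r+2l}.
\]
Finally, $q^{2l+1}\le e^q(2l+1)!\le C^{l+r}l^{2l}$, and $\varepsilon^2/n\le\lambda/N$ by \eqref{eq:eps}. Adding \eqref{eq:mean} proves the lemma. \done

\begin{lemma}\label{lem:total}
Let $\mathcal E=\E\big(\sum_{\tr\ \mathrm{kept}}U[\hat R_\tr]-\sum_\tr R_\tr\big)^2$.
\begin{itemize}
\item[(a)] If $N\ge Cn\,\Xi_C\log^3n$, then $\mathcal E\le C\,\Xi_C\log^3n/N$.
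\item[(b)] If $N\ge n^{1+\delta}$, then $\mathcal E\le C_\delta(\Xi_{C_\delta}+\log n)/N$.
\end{itemize}
\end{lemma}

\pf If $d>n^{3/2}$, no diagram is kept and $\mathcal E\le Cd_+/N$. The term $k=3$ of \eqref{eq:Xi} gives $\Xi_1\ge d/6$, and both claims follow. Now let $d\le n^{3/2}$. Use Lemma \ref{lem:diagram} for the kept diagrams and Lemma \ref{lem:expand} for the others. The triangle inequality gives
\[
\sqrt{N\mathcal E}\le\sum_{l\ge1}\Gamma_l,\qquad
\Gamma_l=\sum_{\mathbf k}\frac{C^{l+r}\varepsilon^{l-1}}{\sqrt{\mathbf k!}}\min\{d_+,\,l^{3l}\lambda^{r+3l}\}^{1/2}.
\]
Bounding the minimum by $d_+$, we find a constant $C_2$ such that, once $C_2\varepsilon_0\le1/e$,
\begin{equation}\label{eq:tail}
\sum_{l>L}\Gamma_l\le C\sqrt{d_+}\,(C_2\varepsilon)^L\qquad(L\ge0).
\end{equation}
We also use the following fact. For fixed $K\ge1$ and an integer $\kappa\ge0$, there is $K'$ such that
\begin{equation}\label{eq:shift}
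\Big(\sum_{r\ge0}K^r\sqrt{\min\{d,\lambda^{r+\kappa}\}/r!}\Big)^2\le K'\,\Xi_{K'} .
\end{equation}
It follows from Cauchy--Schwarz, from $\Xi_a\ge1$, and from the inequalities
\[
\frac1{r!}\le\frac{\kappa!\,2^{r+\kappa}}{(r+\kappa)!},\qquad \min\{d,\lambda^j\}\le3^j\big(1+\min\{d,(d/n)^j\}\big).
\]

(a) Take $L=\lceil\log d_+\rceil$, so that \eqref{eq:tail} is at most $C$. For $l\le L$ put $x_i=l^3\lambda^{k_i+3}$. We claim that
\[
\lambda^{l-1}\min\Big\{d_+,\prod_ix_i\Big\}\le\prod_i\min\{d_+,\lambda x_i\}.
\]
This is clear if no factor on the right equals $d_+$. Otherwise it holds because every other factor is at least $\lambda$, as $\lambda\le d_+$. Next, $\min\{d_+,\lambda x_i\}\le C\log^3n\cdot\min\{d,\lambda^{k_i+4}\}$. Using $\varepsilon^2\le\lambda n/N$, the sum over $\mathbf k$ factorizes, and \eqref{eq:shift} gives
\[
\Gamma_l\le(n/N)^{(l-1)/2}Q^l,\qquad Q^2=C\,\Xi_C\log^3n .
\]
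If $N\ge4nQ^2$, these bounds sum to at most $2Q$.

(b) If $d>n^{1+\delta/2}$, then $d/n\ge d^{\delta/3}$ and so $\Xi_1\ge c_\delta d$. In this case \eqref{eq:tail} with $L=0$ suffices. Otherwise $\varepsilon^2\le2n^{-\delta/2}$, and \eqref{eq:tail} with $L=\lceil3/\delta\rceil$ is at most $C_\delta$. For $l\le L$, the multinomial theorem and Cauchy--Schwarz give
\[
\sum_{k_1+\dots+k_l=r}1/\sqrt{\mathbf k!}\le C_\delta^{r+1}/\sqrt{r!}.
\]
The minimum in $\Gamma_l$ is at most $C_\delta\min\{d,\lambda^{r+3L}\}+\log n$. Now apply \eqref{eq:shift} with $\kappa=3L$. \done

\subsection{Proofs of the theorems}

\noindent\textbf{Proof of the upper bounds in Theorem \ref{thm:rate}:}
Let $\hat\theta'$ be \eqref{eq:est} before clipping. We have $\varepsilon^2/n\le(1+d/n)/N\le\Xi_1/N$. So Lemmas \ref{lem:lead} and \ref{lem:expand} give, on the event of Lemma \ref{lem:pilot},
\begin{equation}\label{eq:linear}
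\E\Big[\big(\hat\theta'-\theta-u^TH^{-1}(\bar X-\mu)\big)^2\,\Big|\,\tilde F\Big]\le C\Big(\frac1{n^2}+\frac{\Xi_1}N+\mathcal E\Big).
\end{equation}
The linear term has variance at most $C/n$. Clipping does not increase the error, and the complementary event contributes at most $4B^2n^{-2}$. Lemma \ref{lem:total} now gives both upper bounds when $n\ge n_0$ and $\varepsilon\le\varepsilon_0$. In (c) we use $\log n/N\le C_\delta/n$.

It remains to treat the excluded cases. The risk is always at most $4B^2$, which settles bounded $n$. In (b) we have $\varepsilon^2\le n\Xi_1/N\le\varepsilon_0^2$. In (c), if $\varepsilon>\varepsilon_0$ and $n$ is large, then $d\ge cN>n^{1+\delta/2}$. Hence $\Xi_1/N\ge c_\delta$, and the bound $4B^2$ again suffices. \done

\noindent\textbf{Proof of Theorem \ref{thm:clt}:}
Under the first condition, $\varepsilon^2\le n\Xi_1/N\to0$. Under the second, either $d\le n^{1+\delta/2}$ or $d\le C_\delta\Xi_1$, and again $\varepsilon\to0$. By Lemma \ref{lem:total}, the right side of \eqref{eq:linear} is $o(1/n)$. Since $|\theta|\le B-1$, clipping has no effect with probability tending to one. We have $c\le\sigma\le C$, so Lyapunov's theorem gives the normal limit.

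Let $U^{(i)}$ be $U[p_0]$ computed without $X_i$, let $\bar U$ be the average of these values, and put
\begin{equation}\label{eq:jack}
\hat\sigma^2=(n-1)\sum_{i=1}^n(U^{(i)}-\bar U)^2 .
\end{equation}
Then $\hat\sigma$ is a seminorm of the vector $(U^{(i)})_i$. On the linear Hoeffding components it equals the sample standard deviation of $\nabla p_0(\mu)\cdot X_i$. By Lemma \ref{lem:lead} and the third moment bound, this is $\sigma+o_P(1)$.

For the higher components we use the calculation of \citet{es}. If the component of order $j$ of $U^{(i)}$ has variance $V_j$, then those of $U^{(i)}$ and $U^{(i')}$ have covariance $V_j(1-j/(n-1))$. So the expected squared seminorm of the remainder is $(n-1)\sum_{j\ge2}jV_j$. This is $O(1/n)$ by Lemma \ref{lem:lead}. \done

For the lower bound we hide a non-Gaussian perturbation of $F_0$ along the direction of $\mu$. Hidden directions with matched low moments are a familiar device \citep{dks}. Here the minority sample partly reveals the direction, and this produces the powers of $d/n$.

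\medskip
\noindent\textbf{Proof of the lower bounds in Theorem \ref{thm:rate}:}
Take $u=e_1$. Since $\Risk$ is nonincreasing in $N$, we may assume in (a) that $N\ge\max\{n,d\}$. The two pairs $F_0=\Nor(0,I)$, $F_1=\Nor(\pm e_1/(2\sqrt n),I)$ and Le Cam's lemma give $\Risk\ge c/n$. This settles $d=1$.

\emph{The construction.} Let $d\ge2$ and $k\ge2$. With $\mathrm{He}_k$ the monic Hermite polynomial for the standard normal law, put
\[
h(x)=\mathrm{He}_k(\sqrt2x)\,e^{-x^2/2}/\sqrt{k!}.
\]
Then $|h|\le1$ \citep{indritz}. For $\xi\sim\Nor(0,1)$, a change of variables and $\E\,\mathrm{He}_k(\xi)e^{t\xi}=t^ke^{t^2/2}$ give
\[
\chi(t):=\E h(\xi+t)=2^{-(k+1)/2}\,t^ke^{-t^2/4}/\sqrt{k!}.
\]
Also $|\chi|\le1$ and $|\chi'(t)|=|\E\,\xi h(\xi+t)|\le1$. Since $\chi^{(j)}(0)=\E h(\xi)\mathrm{He}_j(\xi)$, the Hermite coefficients of $h$ below order $k$ vanish. Hence, for $Z\sim\Nor(0,I)$ and unit vectors $v,v'$,
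\begin{equation}\label{eq:corr}
|\E h(v\cdot Z)h(v'\cdot Z)|\le|v\cdot v'|^k .
\end{equation}
Let $v$ be uniform on $\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$, and define
\[
\frac{dF_0^\pm}{d\Nor(0,I)}(z)=1\pm\eta\sin(z_1)h(v\cdot z),\qquad F_1=\Nor(v,I),\qquad \eta^2=\frac{\min\{d,(d/n)^k\}}{8^{k+2}N}.
\]
Since $\eta\le1/8$, the density lies in $[7/8,9/8]$. So (A1), (A3) and (A4) hold. The Poincar\'e constant of $F_0^\pm$ is at most $9/7$, by comparison with the Gaussian. Convolution with $\Nor(0,I)$ adds at most $1$, so (A2) holds too.

\emph{Separation.} We have $M_{F_0^\pm}(\beta)=e^{|\beta|^2/2}\Delta$, where $\Delta=1\pm\eta e^{-1/2}\sin(\beta_1)\chi(v\cdot\beta)$. With $t=v\cdot\beta_*$, the equation $\nabla\psi(\beta_*)=v$ gives
\[
\theta=\mp\eta e^{-1/2}\cos(\theta)\chi(t)/\Delta,\qquad t=1\mp\eta e^{-1/2}\sin(\theta)\chi'(t)/\Delta .
\]
Thus $|\theta|\le1/7$ and $|t-1|\le1/7$. It follows that, for every $v$,
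\begin{equation}\label{eq:sep}
\mp\theta\ge c\,\eta\,2^{-k}/\sqrt{k!}.
\end{equation}

\emph{Indistinguishability.} Let $P^\pm$ be the law of all the data, averaged over $v$, and let $P^0$ be the same law with $\eta=0$. The minority sample has the same marginal law in all three cases. So $dP^\pm/dP^0$ is the average of $\prod_i(1\pm\eta\sin(Z_{i1})h(v\cdot Z_i))$ over the posterior of $v$ given the minority sample. Let $v,v'$ be conditionally independent draws from this posterior. By \eqref{eq:corr},
\[
\E_{P^0}(dP^\pm/dP^0)^2\le\E\exp\big(N\eta^2|v\cdot v'|^k\big).
\]
The prior and the minority likelihood factorize over coordinates. So, unconditionally, $v\cdot v'$ is the average of $d-1$ independent signs. With $s=n/(d-1)$, their common mean is
\[
\varrho=\E\tanh^2(s+\sqrt s\,\xi)\le\min\{1,s+s^2\}\le4n/d .
\]
As $k\ge2$, we get $|v\cdot v'|^k\le(8n/d)^k+4^k(v\cdot v'-\varrho)^2$. Hoeffding's inequality gives $\E\exp(d(v\cdot v'-\varrho)^2/8)\le3$. By the choice of $\eta$ and Jensen's inequality,
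\[
\E_{P^0}(dP^\pm/dP^0)^2\le e^{1/64}\,3^{1/32}<5/4 .
\]
Therefore $P^+$ and $P^-$ are at total variation distance at most $1/2$.

\emph{Conclusion.} By \eqref{eq:sep} and Le Cam's lemma for two mixtures,
\[
\Risk\ge c\,32^{-k}\min\{d,(d/n)^k\}/(k!\,N)\qquad(k\ge2).
\]
Multiply by $2^{-k}$ and sum over $k\ge2$. The terms $k=0,1$ of $\Xi_{1/64}$ add up to at most $2+\min\{d,(d/n)^2\}$, and $1/N\le1/n$. This proves (a).

The lower bound in (c) follows at once if $d\le N$. If $d>N\ge n^{1+\delta}$, then $d/n\ge d^{\delta/2}$. So $\Xi_c\ge c_\delta d$, and (a) gives $\Risk\ge c_\delta$. \done

\section{Examples}

We first compare $\hat\theta$ with the logistic fit. Let $F_0=\Nor(0,I)$ and $F_1=\Nor(\mu,I)$ with $|\mu|=1$, and take $n=\lfloor\sqrt d\rfloor$ and $N=d^2$. With probability tending to one, the matrix of minority points projected onto $\mu^\perp$ has smallest singular value at least $\sqrt{d/2}$. So there is a vector $\beta$, depending only on these points, with $\beta\cdot X_j=1$ for all $j$ and $|\beta|^2\le2n/d$. Then
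\[
\max_i\beta\cdot Z_i=O_P\big(\sqrt{n\log N/d}\big)\to0 .
\]
The classes are separated and the logistic likelihood has no maximizer. Yet $N/(nd)\to\infty$, so the interval of Theorem \ref{thm:clt} is valid and attains the Cram\'er--Rao bound. It makes no use of normality.

The second example shows that light tails alone are not enough.

\begin{proposition}\label{prop}
For each $d\ge2$ there is a law $F_0$ satisfying (A1) with the following property. If $n^2<d$, every estimator has squared error at least $c$ for some $F_1$ satisfying (A3) and (A4), even when $F_0$ is known.
\end{proposition}

\pf Take $F_0=\frac12\Nor(e_1,I)+\frac12\Nor(-e_1,2I-e_1e_1^T)$. It satisfies (A1) and surrounds every point of the unit ball. For $\beta=(\beta_1,w)$,
\[
\psi(\beta)=|\beta|^2/2+|w|^2/4+\log\cosh(\beta_1-|w|^2/4).
\]
If $F_1=\Nor(0,I)$, then $\theta=0$. If $F_1=\Nor(v,I)$ with $v$ as in the last proof, the equations for $\beta_*$ give $|w|\ge1/2$ and $\theta=\tanh(|w|^2/4-\theta)$. Hence $\theta>1/64$. The likelihood ratio of the mixture over $v$ has second moment
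\[
\cosh\big(n/(d-1)\big)^{d-1}\le e^{1/2}.
\]
So the total variation distance is below $1/2$, and Le Cam's lemma applies. \done

\section{Discussion}

For a single coefficient, a shortage of minority points per feature can be made up entirely by majority points. The price follows the exponential found by \citet{gz} while $d/n$ is small, and it is of order $d$ majority points per minority point once $d/n$ is a power of $d$.

Several questions remain open. The constants inside $\Xi_a$ differ between our upper and lower bounds, and a factor $\log^3n$ remains when $N/n$ grows more slowly than every power of $n$. The constants depend on $A$, which bounds the separation of the two populations, and the estimator uses the value of $A$. The lower bound is for the class $\mathcal P$, in which the logistic model may fail, and we have not determined the minimax risk within the model.

Finally, our results concern sample size and not computation. The pilot $\tilde F$ is found by a search over $\mathcal F$, and we report no simulations. If $F_0$ is known, no search is needed: one takes $\tilde F=F_0$ and uses $U[p_0]$ alone, and Lemma \ref{lem:lead} holds with $\varepsilon=0$ in every dimension. We do not know whether a polynomial-time estimator can work with $N$ of order $nd$.

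\section{Appendix}

\begin{lemma}\label{lem:basic}
If $Z\sim F\in\mathcal F$ and $v_1,\dots,v_k\in\Cx^{d+1}$ are unit vectors, then
\begin{equation}\label{eq:mom}
\E\prod_{i=1}^k|v_i\cdot(1,Z)|^2\le C^kk! .
\end{equation}
If $(F_0,F_1)\in\mathcal P$, then $|\mu|\le C$, $cI\preceq\nabla^2\psi\preceq CI$ on $\{|\beta|\le B\}$, and
\begin{equation}\label{eq:coercive}
\psi(\beta)-\beta\cdot y\ge|\beta|/A-\log A\qquad(\beta\in\R^d,\ y\in[0,\mu]).
\end{equation}
In particular $\beta_*$ exists, is unique, and satisfies $|\beta_*|\le A\log A$.
\end{lemma}

\pf By (A1), $\E|\omega\cdot Z|^{2k}\le C^kk!$ for real unit $\omega$. H\"older's inequality then gives \eqref{eq:mom}.

For $y\in[0,\mu]$ we have $y\cdot\omega\le\max\{0,\mu\cdot\omega\}$, so $F_0$ surrounds $y$. Hence $\E e^{\beta\cdot(Z-y)}\ge e^{|\beta|/A}/A$, which is \eqref{eq:coercive}. Taking $y=\mu$ and $\beta=\mu/|\mu|$ bounds $|\mu|$.

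By Cauchy--Schwarz, each event $\{\pm\omega\cdot Z>1/A\}$ has probability at least $(A^2M_{F_0}(\beta)M_{F_0}(-\beta))^{-1}$ under the tilt with parameter $\beta$. This bounds the tilted variance of $\omega\cdot Z$ from below. The upper bound follows from (A1). Finally, $\psi(\beta)-\beta\cdot\mu$ is strictly convex, vanishes at $0$, and is positive for $|\beta|>A\log A$. \done

\noindent\textbf{Proof of Lemma \ref{lem:pilot}:}
We use the median-of-means estimator \citep[see][]{lm}. Given $t\ge1$ and $N'$ independent copies of a variable with second moment at most $s^2$, it estimates the mean within $Cs\sqrt{t/N'}$ with probability at least $1-e^{-t}$. If $N'<16t$, the estimate $0$ has the same guarantee.

Let $V$ be a $1/2$-net of the real unit sphere with at most $5^d$ points. A real tensor of order $k$ satisfies $\|T\|\le4^k\max_{v_i\in V}|T[v_1,\dots,v_k]|$. For $k\le N$ and $v_1,\dots,v_k\in V$, estimate $\E\prod_iv_i\cdot Z$ with
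\[
t=\log(5^{dk}2^kn^2)\le3kd_+ .
\]
By \eqref{eq:mom} and a union bound, with probability at least $1-n^{-2}$ every estimate of every order $k\le N$ has error at most $r_k=\varepsilon C^k\sqrt{k!}$.

Fix a sequence in $\mathcal F$ whose moments of order at most $N$ are dense among those of $\mathcal F$. Let $\tilde F$ be its first member that matches all estimates within $2r_k$, or its first member if there is none. On the above event a match exists, and (a) holds for $k\le N$. For $k>N$ we have $\varepsilon\ge2^{-k}$, and (a) follows from \eqref{eq:mom}.

By (a), $M_{F_0}-M_{\tilde F}=O(\varepsilon)$ on the complex ball of radius $B+1$. By Cauchy's estimates, the same holds for its first two derivatives on the ball of radius $B$. On the real ball, $M_F(\beta)\ge1/M_F(-\beta)\ge c$ for both laws. So $\tilde\psi-\psi$ and its first two derivatives are $O(\varepsilon)$ there.

For small $\varepsilon_0$, Lemma \ref{lem:basic} now gives $\nabla^2\tilde\psi\succeq cI$ on this ball. By \eqref{eq:coercive}, $\tilde\psi(\beta)-\beta\cdot y>0$ on its boundary for every $y\in[0,\mu]$. This convex function vanishes at $0$, so its minimizer lies inside the ball. That proves (b). Part (c) follows because $\psi$ is strongly convex on the ball and its Hessian is Lipschitz there, by (A1). \done

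The next lemma is the classical summation of a power series by conformal mapping, applied along rays.

\begin{lemma}\label{lem:sum}
There are real weights $w_{k,m}$ and $t_0\in(0,1)$, depending only on $A$, such that for all $j,m\ge0$ and all holomorphic tensor-valued $T$ on $\Omega$,
\[
|D^jT^{[m]}(\mu)-D^jT(\mu)|\le Ct_0^m\,2^j\sup_\Omega|D^jT| .
\]
\end{lemma}

\pf Let $\mathcal D\subset\Cx$ be the neighborhood of $[0,1]$ of radius $\min\{1,\rho/C\}$, where $C$ is the bound on $|\mu|$. Let $\varphi$ map the unit disc conformally onto $\mathcal D$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry its Taylor coefficients are real, and $t_0=\varphi^{-1}(1)\in(0,1)$.

Let $f$ be a bounded holomorphic function from $\mathcal D$ to a Hilbert space, with Taylor coefficients $f_k$ at $0$. The Taylor coefficients of $f\circ\varphi$ have norm at most $\sup|f|$. So its Taylor polynomial of degree $m$, evaluated at $t_0$, is within $Ct_0^m\sup|f|$ of $f(1)$. This value has the form $\sum_{k\le m}w_{k,m}f_k$, with real weights that do not depend on $f$.

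Apply this to $f(t)=t^j(D^jT)(t\mu)$, noting that $|t|\le2$ and $t\mu\in\Omega$ on $\mathcal D$. Its coefficient $f_k$ is the $j$th derivative at $\mu$ of $y\mapsto D^kT(0)[y^{\otimes k}]/k!$. \done

Let $\zeta\in\Cx^d$ have independent circularly symmetric Gaussian coordinates with $\E|\zeta_i|^2=eA/n$.

\begin{lemma}\label{lem:U}
Let $p$ be a real polynomial of degree at most $n$, and put $\pi_j=D^jp(\mu)/j!$. Then $U[p]=p(\mu)+\sum_{j\ge1}U_j$, where $U_j$ is the average of $\pi_j[X_{i_1}-\mu,\dots,X_{i_j}-\mu]$ over distinct indices. These terms are centered and orthogonal, and
\[
\E U_j^2\le(Aj/n)^j|\pi_j|^2,\qquad \Var U[p]\le\frac{eA}n\,\E|\nabla p(\mu+\zeta)|^2 .
\]
\end{lemma}

\pf Write $X_i=\mu+(X_i-\mu)$ and expand. Terms with different index sets are orthogonal, so
\[
\E U_j^2=\binom nj^{-1}\langle\pi_j,\Sigma_1^{\otimes j}\pi_j\rangle\le(Aj/n)^j|\pi_j|^2\le j!\,(eA/n)^j|\pi_j|^2 .
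\]
Distinct monomials in $\zeta$ are orthogonal, and a symmetric tensor $T$ of order $j$ satisfies $\E|T[\zeta^{\otimes j}]|^2=j!\,(eA/n)^j|T|^2$. Hence the right side of the variance bound equals $\sum_jj\cdot j!\,(eA/n)^j|\pi_j|^2$. \done

\begin{lemma}\label{lem:gauss}
Let $d\le n^{3/2}$ and $2\le q\le\sqrt n$. Let $P$ be $G_a^{[m]}$ or $DG_a^{[m]}$, or let $P$ be $J$ or $DJ$ and put $a=0$. Then
\[
\big(\E\|P(\mu+\zeta)\|^q\big)^{1/q}\le C^{a+1}\sqrt{q\lambda}.
\]
Moreover $\big(\E|g^{[m]}(\mu+\zeta)|^q\big)^{1/q}\le C\sqrt\lambda$.
\end{lemma}

\pf By \eqref{eq:HS}, \eqref{eq:approx} and \eqref{eq:vertex}, we have $\|P(\mu)\|\le C^{a+1}$ and $|D^jP(\mu)|\le\sqrt d\,C^{a+j+1}j!$. For $J$ and $DJ$ these bounds are immediate.

The term of degree $j$ in $\zeta$ of $P(\mu+\zeta)$ is homogeneous and harmonic, so it lies in the $j$th Wiener chaos. By hypercontractivity \citep{janson}, its Hilbert--Schmidt norm has $L^q$ norm at most $q^{j/2}$ times its $L^2$ norm. For $j\ge1$ this is at most
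\[
C^{a+1}\sqrt d\,(Cqj/n)^{j/2}.
\]
Since $j\le m$ and $Cqm/n\le1/4$, these bounds sum to at most $C^{a+1}\sqrt{qd/n}$. This proves the first claim.

For the second, put $f=|g^{[m]}(\mu+\zeta)|$. The first claim with $q=2$ gives $\E f\le C\sqrt\lambda$. The gradient of $f$ on $\R^{2d}$ has length at most $\|Dg^{[m]}(\mu+\zeta)\|$. The Gaussian $L^q$ Poincar\'e inequality \citep{pisier} gives
\[
\|f-\E f\|_{L^q}\le C\sqrt{q/n}\,\|\nabla f\|_{L^q}\le Cq\sqrt{\lambda/n}\le C\sqrt\lambda .
\]
This proves the second claim. \done

\begin{lemma}\label{lem:tree}
Let the vertices of a tree carry independent random tensors $T_v$. Suppose that inserting complex unit vectors into all legs of $T_v$ but any one gives a vector whose expected squared norm is at most $t_v^2$. If contraction along the edges leaves exactly one free leg, then the resulting vector $V$ satisfies $\E|V|^2\le\prod_vt_v^2$.
\end{lemma}

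\pf Root the tree at the vertex $v_0$ that has the free leg. The vectors $V_1,\dots,V_j$ produced by its branches are independent of each other and of $T_{v_0}$. Conditioning on them gives $\E|V|^2\le t_{v_0}^2\prod_i\E|V_i|^2$. Conclude by induction. \done

\end{document}
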